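# GLOBAL CONVERGENCE OF THE CONTINUOUS GAUSS–NEWTON METHOD FOR THE INVERSE PROBLEM OF GRAVIMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous regularized Gauss–Newton method of Airapetyan, Ramm and Smirnova is applied to the recovery of a periodic density interface from its gravity anomaly. The unmodified method is proved to converge globally. Started from a sufficiently high horizontal plane, with a small regularization function, it recovers every interface in an arbitrarily large ball of a Hölder space of sufficiently high order. No closeness of the initial approximation, source condition or tangential cone condition is assumed. For noisy data the error has the optimal logarithmic order. A discrete scheme attains the same accuracy in a number of steps that is polylogarithmic in the noise level. The proof shows that the exact Newton path exists, as a reversed flow of Hele-Shaw type, and that the regularized trajectory follows it.

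## 1. Introduction

Let $G$ be a nonlinear operator between real Hilbert spaces $H_1$ and $H_2$. Suppose that the equation
$$G(x)=y \tag{1.1}$$
has a solution $\hat x$, and that one knows $y_\delta$ with $\|y_\delta-y\|\le\delta$. Gavurin's continuous Newton method [7] is the Cauchy problem $G'(x)\dot x=y-G(x)$, $x(0)=x_0$. Its trajectory, called the Newton path, satisfies
$$G(x(t))=(1-e^{-t})y+e^{-t}G(x_0). \tag{1.2}$$
For an ill-posed problem the segment (1.2) need not lie in the range of $G$. Airapetyan, Ramm and Smirnova [1] proposed instead the following continuous form of Bakushinskii's iteration [3]:
$$\dot x=-[G'(x)^*G'(x)+\alpha(t)I]^{-1}\big[G'(x)^*(G(x)-y_\delta)+\alpha(t)(x-x_0)\big],\quad x(0)=x_0. \tag{1.3}$$
They proved convergence for exact data under the source condition $\hat x-x_0=G'(\hat x)^*G'(\hat x)v$ with $v$ small, and noted that this condition is hard to check. They then tested the method successfully on an inverse problem of gravimetry, starting from a constant.

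Later results on (1.3) and its discrete form [4, 11, 13] need either a small source element or a structural restriction on the nonlinearity. The tangential cone condition and range invariance [12] are restrictions of this kind. For inverse potential problems the closest work is that of Hohage [10]. He obtained logarithmic rates under such a restriction and identified his source condition with Sobolev smoothness for a circle. All these theorems are local. Ramlau's method [17] allows a distant starting point, but still requires a small source element. We know of no global convergence theorem for a Gauss–Newton method in nonlinear gravimetry.

In this paper we prove such a theorem for (1.3) and the periodic form of the gravimetry problem of [1], in every dimension. The proof rests on two facts.

First, if $x_0$ is a sufficiently high horizontal plane, then the whole segment (1.2) does lie in the range of $G$. The corresponding interfaces are obtained by partial balayage of the mixture of the true body and the initial one. Partial balayage and its relation to Hele-Shaw flow and harmonic moments are classical [9, 18, 19]. Quadrature domains have been used for planar gravimetric reconstruction, by a different method, in [8].

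Second, the trajectory of (1.3) follows this path, although the path is a Hele-Shaw flow run in its unstable direction. We regard (1.3) as a gradient flow on the graph of $\alpha^{-1/2}G$, in the spirit of Chavent's geometric theory of least squares [5]. The curvature of this graph turns out to grow only like a power of $|\ln\alpha|$.

Section 2 contains the convergence theorem. The Newton path is constructed in Section 3, and the regularized linearization is studied in Section 4. The theorem is proved in Section 5. Section 6 gives a discrete scheme.

## 2. Inverse Gravimetry Problem and Global Convergence Theorem

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$, $n\ge1$, with measure $ds$ of total mass one. For a function $x$ on $\mathbb T$ put
$$\Omega_x=\{(s,z):z<x(s)\},\qquad \Gamma_x=\partial\Omega_x .$$
A homogeneous layer between the plane $z=0$ and the interface $\Gamma_x$ produces at a height $H>0$ a vertical attraction proportional to
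$$G(x)(s)=\int_{\mathbb T}\int_0^{x(s')}\sum_{k\in\mathbb Z^n}e^{ik\cdot(s-s')-|k|(H-z)}\,dz\,ds',\qquad \max x<H. \tag{2.1}$$
For $n=1$ the inner integral is the periodization of the kernel
$$\ln\frac{(s-s')^2+H^2}{(s-s')^2+(H-x(s'))^2}$$
used in [1]. The three-dimensional problem corresponds to $n=2$.

Fix an integer $m>n/2$ and put
$$a=2m+n+2 .$$
Let $H_1=H^m(\mathbb T)$, with scalar product $(\xi,\xi')=\int\xi\,(1-\Delta)^m\xi'$ and norm $\|\cdot\|$. Let $H_2=L^2(\mathbb T)$, with scalar product $(\cdot,\cdot)_0$ and norm $\|\cdot\|_0$. The operator $G$ is smooth. For $w\in H_2$ put
$$U_w(s,z)=\sum_k w_ke^{ik\cdot s-|k|(H-z)}.$$
This function is harmonic for $z<H$, and
$$(G'(x)\xi,w)_0=\int\xi(s)U_w(s,x(s))\,ds,\qquad \|G'(x)^*w\|=\|U_w(\cdot,x(\cdot))\|_{H^{-m}}. \tag{2.2}$$

The Hölder exponents $p$ and $r$ below are always non-integer. We use the maximum principle in $\Omega_x$ for subharmonic functions that are bounded above. It follows from the usual one by adding $\epsilon z$.

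**Definition 2.1.** For $\gamma\in C^r(\mathbb T)$, $r>2$, and $h\in\mathbb R$, let $v_\gamma$ solve
$$\Delta v_\gamma=1\ \text{in }\Omega_\gamma,\qquad v_\gamma=0\ \text{on }\Gamma_\gamma,\qquad v_\gamma-\tfrac12(h-z)^2\ \text{bounded}. \tag{2.3}$$
The *critical level* $h_*(\gamma)$ is the infimum of those $h$ for which $\partial_zv_\gamma<0$ on $\Gamma_\gamma$.

**Remark 2.2.** One has $v_\gamma=v^0+h\omega$, where $v^0$ solves (2.3) with $h=0$, and $\omega$ is the harmonic function with $\omega=0$ on $\Gamma_\gamma$ and $\omega+z$ bounded. By Hopf's lemma $\partial_z\omega<0$ on $\Gamma_\gamma$. Hence
$$h_*(\gamma)=\max_{\Gamma_\gamma}\,(-\partial_zv^0/\partial_z\omega)<\infty .$$
For a constant $\gamma$ this gives $h_*(\gamma)=\gamma$. By Schauder theory, $h_*$ and $\partial_z\omega|_{\Gamma_\gamma}$ depend continuously on $\gamma\in C^r$. By compactness, on every ball of $C^p$, $p>2$, the level $h_*$ is bounded and $-\partial_z\omega|_{\Gamma_\gamma}$ is bounded away from zero.

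**Theorem 2.3.** Let $M\ge1$, $\beta\ge0$, $h<H$, and
$$p>m+3+(2+\beta/2)a. \tag{2.4}$$
There are constants $\alpha_*\in(0,1)$ and $C$, depending only on $n,m,p,M,\beta,h,H$, with the following property. Assume that:

(i) $\|\hat x\|_{C^p}\le M$ and $\|y_\delta-G(\hat x)\|_0\le\delta$;

(ii) $x_0\equiv h$ and $h\ge h_*(\hat x)+1/M$;

(iii) $\alpha\in C^1[0,\infty)$ is positive, $-\beta\le\dot\alpha/\alpha\le0$, and $\delta\le\alpha(0)\le\alpha_*$.

Then problem (1.3) has a unique solution on $I_\delta=\{t\ge0:\alpha(t)\ge\delta\}$, and
$$\|x(t)-\hat x\|\le C\big(e^{-t/2}+|\ln\alpha(t)|^{-(p-m)}\big),\qquad t\in I_\delta. \tag{2.5}$$

In particular, $x(t)\to\hat x$ if $\delta=0$ and $\alpha(t)\to0$. If $\alpha(t)=\alpha_0e^{-\beta t}$ with $\beta>0$ and $0<\delta\le\alpha_0^2$, then stopping when $\alpha(t_\delta)=\delta$ gives
$$\|x(t_\delta)-\hat x\|\le C|\ln\delta|^{-(p-m)}. \tag{2.6}$$

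**Remark 2.4.** The number $M$ is arbitrary, so the amplitude and the slope of $\hat x$ need not be small. By Remark 2.2, a single level $h$ satisfies (ii) for the whole ball $\|\hat x\|_{C^p}\le M$. The requirement $h<H$ excludes no interface. Indeed, multiplying the Fourier coefficients of the data by $e^{-|k|(H'-H)}$ gives data at any higher level $H'$ without increasing $\delta$.

**Remark 2.5.** No method improves the order (2.6) on this ball. For a large integer $\lambda$, the function $x_\lambda=c\lambda^{-p}\cos\lambda s_1$ lies in the ball and has $H^m$ norm of order $\lambda^{m-p}$. The Fourier series of $G(x_\lambda)$ contains only frequencies $|k|\ge\lambda$, so $\|G(x_\lambda)-G(0)\|_0\le Ce^{-\lambda H/2}$. This is less than $\delta$ for some $\lambda$ of order $|\ln\delta|$.

**Remark 2.6.** For constant $x_0$, a representation $\hat x-x_0=G'(\hat x)^*w$ means that $(1-\Delta)^m(\hat x-x_0)=U_w(s,\hat x(s))$. The source condition of [1] therefore forces $\hat x$ to be real analytic. Theorem 2.3 needs finite smoothness only. It also admits every $\beta$, whereas the theorem of [1] requires $|\dot\alpha(0)/\alpha(0)|<1$.

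We do not estimate $\alpha_*$ numerically, and (2.4) is not claimed to be sharp (see Remark 5.3). The non-periodic layer with vertical side walls, used in the experiments of [1], is not covered.

## 3. The Newton Path

In this section $p>2$, and $\hat x$ and $h$ satisfy (i) and (ii). Here and below, $C$ and $c$ denote positive constants depending only on the fixed parameters. We construct the path from an obstacle problem, derive its evolution equation, and then prove bounds that are uniform up to the endpoint $\hat x$.

The harmonic function $-\partial_zv_{\hat x}$ is at least $c$ on $\Gamma_{\hat x}$, by Remark 2.2, and hence in $\Omega_{\hat x}$. The function $v_{\hat x}-\frac12(h-z)_+^2$ is bounded, subharmonic, and nonpositive on $\Gamma_{\hat x}$. Extending $v_{\hat x}$ by zero, we obtain
$$c(\hat x(s)-z)_+\le v_{\hat x}\le\tfrac12(h-z)_+^2. \tag{3.1}$$
In particular, $\hat x\le h$.

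**Lemma 3.1.** For $0<\theta\le1$ let $f_\theta=1-(1-\theta)\mathbf 1_{\Omega_{\hat x}}$. There is a unique $u_\theta\in W^{2,n+2}_{\rm loc}(\mathbb T\times\mathbb R)\subset C^1$ such that
$$\Delta u_\theta=f_\theta\mathbf 1_{\{u_\theta>0\}},\qquad \theta v_{\hat x}\le u_\theta\le\tfrac\theta2(h-z)_+^2. \tag{3.2}$$
One has $\{u_\theta>0\}=\Omega_{\gamma_\theta}$, where $\gamma_\theta$ is nondecreasing in $\theta$, $\gamma_1=h$, and
$$\hat x+c\theta\le\gamma_\theta\le h,\qquad \|\nabla^k\gamma_\theta\|_\infty\le C_k\theta^{1-k},\quad k\ge1. \tag{3.3}$$

**Proof.** We use the following comparison. Let $u$ and $u'\ge0$ be continuous, with $\Delta u\ge f$ in $\{u>0\}$ and $\Delta u'\le f$ everywhere. Then $(u-u')_+$ is subharmonic. If it is bounded and vanishes for large $z$, then $u\le u'$.

On $\mathbb T\times(-R,h+1)$ minimize $\int(\frac12|\nabla u|^2+f_\theta u)$ over $u\ge0$ with boundary values $\frac\theta2(h-z)_+^2$. The minimizer belongs to $W^{2,n+2}_{\rm loc}$ and satisfies the equation in (3.2), see [16, Chapter 1]. By (3.1) and comparison it satisfies the inequalities as well. A subsequential limit as $R\to\infty$, extended upwards by zero, is $u_\theta$.

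Comparison gives uniqueness, so $u_1=\frac12(h-z)_+^2$. It also shows that $u_\theta/\theta$ is nondecreasing in $\theta$, because $f_\theta/\theta$ is nonincreasing.

Let $L$ be a Lipschitz constant of $\hat x$. If $\tau\ge L|\sigma|$, then $f_\theta(s+\sigma,z+\tau)\ge f_\theta(s,z)$, and comparison gives $u_\theta(s+\sigma,z+\tau)\le u_\theta(s,z)$. Hence $\{u_\theta>0\}=\Omega_{\gamma_\theta}$ for an $L$-Lipschitz function $\gamma_\theta$ between $\hat x$ and $h$, and
$$|\nabla_su_\theta|\le-L\,\partial_zu_\theta .$$
In $\Omega_{\gamma_\theta}$ the function $-\partial_zu_\theta$ is nonnegative, superharmonic and not identically zero. So it is positive there.

Since $u_\theta\ge0$ and $|\Delta u_\theta|\le1$, Harnack's inequality gives $u_\theta\le C\operatorname{dist}(\cdot,\Gamma_{\gamma_\theta})^2$. At the point $(s,\hat x(s)-\varrho)$ this yields
$$c\theta\varrho\le C(\varrho+\gamma_\theta(s)-\hat x(s))^2 .$$
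The choice $\varrho=c\theta/(4C)$ gives $\gamma_\theta-\hat x\ge\varrho$.

For the derivative bounds we use the boundary Harnack argument of [2, 6]. Let $U_1$ and $U_2>0$ be harmonic below an $L$-Lipschitz graph, in a unit ball centered on the graph. Suppose that they vanish continuously on the graph and that $|U_1|\le LU_2$. Then, in a smaller ball, $U_1/U_2$ is bounded in $C^\epsilon$ up to the graph, with $\epsilon$ and the bound depending only on $n,L$ [2]. If the graph is of class $C^{k+\epsilon}$, $k\ge1$, the quotient is bounded in $C^{k+\epsilon}$, with a bound depending also on $k$ and on the norm of the graph [6].

A ball of radius $c\theta$ centered on $\Gamma_{\gamma_\theta}$ does not meet $\Omega_{\hat x}$. After rescaling this ball to unit size, these results apply to $U_1=\partial_{s_j}u_\theta$ and $U_2=-\partial_zu_\theta$. The quotients are the slopes of the level surfaces of $u_\theta$, so their boundary values are $\partial_j\gamma_\theta$. Induction on $k$ bounds all derivatives of the rescaled graph, which is (3.3). $\Box$

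Put $\gamma_0=\hat x$. For a function $q$ vanishing on $\Gamma_\gamma$ write
$$\mathcal Nq=-(1+|\nabla\gamma|^2)\,\partial_zq|_{\Gamma_\gamma},\qquad\text{and let}\quad F(\gamma)=\mathcal Nv_\gamma .$$

**Lemma 3.2.** The map $\theta\mapsto\gamma_\theta$ is continuous from $[0,1]$ to $C(\mathbb T)$ and continuously differentiable from $(0,1]$ to every $C^k(\mathbb T)$. Moreover,
$$G(\gamma_\theta)=(1-\theta)G(\hat x)+\theta G(h), \tag{3.4}$$
$$(1-\theta)\,\partial_\theta\gamma_\theta=F(\gamma_\theta)\ge0,\qquad 0<\theta\le 1. \tag{3.5}$$

**Proof.** Let $U$ be bounded and harmonic in $\Omega_\gamma$, and $C^1$ up to the boundary. As $z\to-\infty$ it tends exponentially to a constant $U_\infty$. For large $R$ the quantity
$$\Lambda_\gamma U=\int_{\Omega_\gamma\cap\{z>-R\}}U-(h+R)U_\infty$$
does not depend on $R$. Also, $\Lambda_\gamma U_w=(G(\gamma)-G(h),w)_0$.

Suppose that $q=0$ on $\Gamma_\gamma$, and that $q-\frac\lambda2(h-z)^2$ is bounded and harmonic for $z<-R$. Green's formula gives
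$$\int_{\Omega_\gamma\cap\{z>-R\}}U\Delta q-\lambda(h+R)U_\infty=-\int U|_{\Gamma_\gamma}\,\mathcal Nq\,ds. \tag{3.6}$$
For $q=u_\theta$ we have $\lambda=\theta$ and $\mathcal Nq=0$. Hence
$$\Lambda_{\gamma_\theta}U=(1-\theta)\Lambda_{\hat x}U. \tag{3.7}$$
This proves (3.4).

With $U=1$ and monotonicity in $\theta$, (3.7) also shows that $\theta\mapsto\gamma_\theta$ is Lipschitz from $[0,1]$ to $L^1$. By (3.3) it is therefore continuous into $C(\mathbb T)$ on $[0,1]$, and into every $C^k$ on $(0,1]$.

Let $q_\theta$ solve $\Delta q_\theta=\mathbf 1_{\Omega_{\hat x}}$ in $\Omega_{\gamma_\theta}$, with zero boundary values and $q_\theta-\frac12(h-z)^2$ bounded. It is harmonic within distance $c\theta$ of the boundary. So $\mathcal Nq_\theta$ is bounded in every $C^k$, uniformly on compact subsets of $(0,1]$. By compactness and uniqueness it is continuous in $\theta$ in these norms.

Let $0<\theta<\theta'$, and let $U$ be the bounded harmonic function in $\Omega_{\gamma_{\theta'}}$ with boundary values $\phi\in C^\infty(\mathbb T)$. By (3.7), and by (3.6) for $q_{\theta'}$,
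$$\int\!\!\int_{\gamma_\theta}^{\gamma_{\theta'}}U\,dz\,ds=-(\theta'-\theta)\Lambda_{\hat x}U=(\theta'-\theta)\int\phi\,\mathcal Nq_{\theta'} .$$
The left side differs from $\int\phi(\gamma_{\theta'}-\gamma_\theta)$ by at most $\|\nabla U\|_\infty\int(\gamma_{\theta'}-\gamma_\theta)^2$. This is $o(\theta'-\theta)$, locally uniformly in $(0,1]$. Thus $\partial_\theta\gamma_\theta=\mathcal Nq_\theta$ weakly, and by continuity in every $C^k$.

Finally, $v_{\gamma_\theta}=u_\theta+(1-\theta)q_\theta$, because both sides solve (2.3). Together with monotonicity in $\theta$ this gives (3.5). $\Box$

**Lemma 3.3.** If $p>4$, then
$$\|\gamma_\theta\|_{C^{p-2}}+\|\partial_\theta\gamma_\theta\|_{C^{p-3}}\le C,\qquad 0<\theta\le1 .$$

**Proof.** By the preceding proofs it suffices to consider $\theta\le\theta_0$, where $\theta_0\le1/2$ is a small constant. We need two properties of $F$.

First, for $r>2$ the map $F:C^r\to C^{r-1}$ is smooth, and it and its derivatives are bounded on bounded sets. To see this, change variables by $(s,z)\mapsto(s,z+\chi(z)\gamma(s))$, where $\chi(0)=1$, $\chi=0$ for $z\le-R$, and $\chi'$ is small. The problem for $v_\gamma-\frac12(h-z)^2$ becomes a Dirichlet problem in $\{z<0\}$ whose coefficients and data depend smoothly on $\gamma$. By the maximum principle and Schauder's estimates, its operator is uniformly invertible on the $C^r$ functions that are harmonic for $z<-R$. The inverse is therefore smooth in $\gamma$.

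Second, suppose that $F(\gamma')\ge0$ and that $\gamma-\gamma'$ attains a maximum $d\ge0$ at $s_0$. Then
$$F(\gamma)(s_0)\le F(\gamma')(s_0). \tag{3.8}$$
Indeed, $v_{\gamma'}\ge0$, as in (3.1). The function $v_{\gamma'}(s,z-d)-v_\gamma(s,z)$ is harmonic and bounded below in $\Omega_\gamma$, and nonnegative on $\Gamma_\gamma$. So it is nonnegative. It vanishes at $(s_0,\gamma(s_0))$, where $\nabla\gamma=\nabla\gamma'$, and (3.8) follows.

Let $J=\lfloor p\rfloor-2$. Define $g_0=\hat x$ and
$$g_{j+1}=\frac1{(j+1)!}\,\frac{d^j}{d\theta^j}\Big|_{\theta=0}\frac{F(g_0+\theta g_1+\dots+\theta^jg_j)}{1-\theta},\qquad 0\le j<J .$$
Then $\|g_j\|_{C^{p-j}}\le C$. For $\theta\le\theta_0$ the polynomial $\tilde\gamma_\theta=\sum_{j\le J}\theta^jg_j$ satisfies
$$\|\partial_\theta\tilde\gamma_\theta-(1-\theta)^{-1}F(\tilde\gamma_\theta)\|_\infty\le C\theta^J,\qquad F(\tilde\gamma_\theta)>0 .$$
Apply (3.5) and (3.8) at a point where $|\gamma_\theta-\tilde\gamma_\theta|$ is largest. We find that the locally Lipschitz function $\|\gamma_\theta-\tilde\gamma_\theta\|_\infty$ has derivative at most $C\theta^J$ almost everywhere. It tends to zero with $\theta$, so it is at most $C\theta^{J+1}$.

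Let $\pi_\lambda$ be the Littlewood–Paley projection at a dyadic frequency $\lambda\ge1$. The last estimate and (3.3) give
$$\|\pi_\lambda\gamma_\theta\|_\infty\le C\lambda^{-p}\sum_{j\le J}(\theta\lambda)^j+C\theta^{J+1},\qquad \|\pi_\lambda\gamma_\theta\|_\infty\le C_k(\theta\lambda)^{-k}.$$
Since $J+1>p-2$, there is $\epsilon>0$ with $J\epsilon\le2$ and $(1-\epsilon)(J+1)\ge p-2$. Use the first bound if $\theta\le\lambda^{\epsilon-1}$. Otherwise use the second, with $k\epsilon\ge p$. In both cases $\|\pi_\lambda\gamma_\theta\|_\infty\le C\lambda^{2-p}$. This bounds $\gamma_\theta$ in $C^{p-2}$, and (3.5) then bounds $\partial_\theta\gamma_\theta$ in $C^{p-3}$. $\Box$

**Remark 3.4.** The critical level is sharp for the existence of this path. Let $\hat x\in C^p$, $p>2$, be nowhere real analytic, and let $h<h_*(\hat x)$. Then no family with $\gamma_0=\hat x$ that is differentiable at $\theta=0$ in $C(\mathbb T)$ satisfies (3.4).

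Indeed, $G'(\hat x)$ is injective, since a single layer potential that vanishes above $\Gamma_{\hat x}$ and is bounded below it must vanish identically. By (3.6) for $q=v_{\hat x}$, the derivative of the family would be $F(\hat x)$, which is negative somewhere. So $\gamma_\theta<\hat x$ on an open set for some small $\theta$. By (3.4), the equation $\Delta u=\mathbf 1_{\Omega_{\gamma_\theta}}-(1-\theta)\mathbf 1_{\Omega_{\hat x}}$ has a solution vanishing for large $z$, and hence above both graphs. On a piece of $\Gamma_{\hat x}$ one then has $u=|\nabla u|=0$, with $\Delta u=\theta-1$ below it and $u\in C^2$ up to the boundary. By the Kinderlehrer–Nirenberg theorem [14] this piece is analytic, a contradiction.

## 4. Estimates for the Regularized Linearization

In this section $r>m+a$. The functions $\gamma$ and $b$ range over a fixed bounded subset of $C^r(\mathbb T)$, and $\gamma\le h$. We write
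$$\alpha=e^{-2N},\qquad [w]_x=\big(\alpha\|w\|_0^2+\|G'(x)^*w\|^2\big)^{1/2},$$
and assume that $N\ge N_*$, a large constant. Lemma 4.1 is an inequality of Markov type, and Lemma 4.2 is an approximation theorem of Jackson type.

**Lemma 4.1.** For all $w\in H_2$,
$$|\nabla U_w(s,z)|\le CN^a[w]_\gamma\qquad\text{if }\ z\le\gamma(s)+N^{-2}.$$

**Proof.** Let $\phi(s)=U_w(s,\gamma(s))$ and $B=\|\phi\|_\infty+e^{-N}\|w\|_0$. By the maximum principle, $|U_w|\le B$ in $\Omega_\gamma$.

Fix $s$ and put $d=(H-h)/4$. The function $g(\zeta)=U_w(s,\gamma(s)+\zeta)$ is holomorphic and bounded by $C\|w\|_0$ for $|\zeta|\le3d$. Its Taylor polynomial $g_N$ of degree $\lceil N\rceil$ therefore satisfies $|g-g_N|\le CB$ for $|\zeta|\le d$. Hence $|g_N|\le CB$ on $[-d,0]$.

Repeated use of Markov's inequality gives $|g_N^{(j)}(0)|\le CB(CN^2)^j$. By Taylor's formula, $|g|\le CB$ for $|\zeta|\le2N^{-2}$. Interior estimates now give
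$$|\nabla U_w|\le CN^2B\qquad\text{for }\ z\le\gamma(s)+N^{-2}.$$
In particular, $\|\nabla\phi\|_\infty\le CN^2B$. Mollification at a scale $\varrho$ shows that
$$\|\phi\|_\infty\le\varrho\|\nabla\phi\|_\infty+C\varrho^{-m-n/2}\|\phi\|_{H^{-m}} .$$
Taking $\varrho=cN^{-2}$ and using (2.2), we obtain $B\le CN^{2m+n}[w]_\gamma$. $\Box$

**Lemma 4.2.** There is $w\in H_2$ such that
$$e^{-N}\|w\|_0+\|b-G'(\gamma)^*w\|\le CN^{m-r}, \tag{4.1}$$
$$|\nabla U_w(s,z)|\le C\qquad\text{if }\ z\le\gamma(s)+N^{-2}. \tag{4.2}$$

**Proof.** By the Riesz theorem on the graph of $e^NG'(\gamma)$, (4.1) follows from the implication
$$\|\xi\|\le1,\quad \|G'(\gamma)\xi\|_0\le e^{-N}\quad\Longrightarrow\quad|(b,\xi)|\le CN^{m-r}. \tag{4.3}$$

*Step 1: the potential of $\xi$.* Let $\mu$ be the measure $\phi\mapsto\int\xi(s)\phi(s,\gamma(s))ds$. Let $V$ be the solution of $-\Delta V=\mu$ with Fourier coefficients
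$$V_k(z)=\frac1{2|k|}\int e^{-ik\cdot s-|k||z-\gamma(s)|}\xi(s)\,ds\quad(k\ne0),\qquad V_0(z)=-\int(\gamma(s)-z)_+\xi(s)\,ds .$$
Fix an integer $K>r$ and put $W=\partial_z^KV$. For $z\ge H$ and $k\neq0$ one has $V_k(z)=(2|k|)^{-1}e^{-|k|(z-H)}(G'(\gamma)\xi)_k$. Thus $|W|\le Ce^{-N}$ for $z\ge H+1$.

By regularity for the transmission problem [15, Theorem 4.20], the map $\xi\mapsto V$ is bounded from $H^{j-1/2}(\mathbb T)$ to $H^{j+1}(\{\gamma<z<H+3\})$ for $j=m$ and $j=m+1$. Interior estimates for harmonic functions, followed by interpolation between these two cases, give
$$\|W\|_{L^2(\gamma+t<z<H+2)}\le Ct^{m+3/2-K},\qquad 0<t\le1. \tag{4.4}$$

The integral of $W^2$ over a ball lying above $\Gamma_\gamma$ is a logarithmically convex function of the logarithm of the radius. This three-ball inequality follows from the expansion in spherical harmonics. Applying it along a vertical chain of balls, we get, for each fixed $d>0$,
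$$|W|\le C_de^{-c_dN}\qquad\text{for }\ z\ge\gamma(s)+d. \tag{4.5}$$

*Step 2: smallness near the interface.* We claim that there is $t_0>0$ such that
$$\|W\|_{L^2(2t\le z-\gamma\le3t)}\le Ct^{m+3/2-K}e^{-cNt},\qquad 0<t\le t_0. \tag{4.6}$$
Choose $\rho\le1/4$ so that $\Gamma_\gamma$ is touched at every point by a ball of radius $2\rho$ lying above it. Let $\nu(s)$ be the upward unit normal. Let $B_s(\varrho)$ be the ball of radius $\varrho$ centered at $(s,\gamma(s)+t)+\rho\nu(s)$. Since $\gamma$ is bounded in $C^2$, for small $t$ we have
$$\{(s',z):|s'-s|\le c\sqrt t,\ 2t\le z-\gamma(s')\le3t\}\subset B_s(\rho-ct),$$
$$B_s(\rho)\subset\{(s',z):z-\gamma(s')\ge t+c|s'-s|^2\}.$$

Use the three-ball inequality for the radii $\rho/2$, $\rho-ct$, $\rho$, and use (4.5) on the smallest ball. The exponent of that ball is at least a constant times $t$. Hence
$$\int_{B_s(\rho-ct)}W^2\le Ce^{-cNt}\Big(1+\int_{B_s(\rho)}W^2\Big).$$
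Integrate in $s$ and use the two inclusions:
$$t^{n/2}\int_{2t\le z-\gamma\le3t}W^2\le Ce^{-cNt}\Big(1+\int_{\gamma+t<z<H+2}(z-\gamma)^{n/2}W^2\Big).$$
By (4.4) and summation over dyadic layers, the last bracket is at most $Ct^{n/2+2m+3-2K}$, because this exponent is negative. This proves (4.6).

*Step 3: proof of (4.3).* Let $U$ be the bounded harmonic function in $\Omega_\gamma$ with boundary values $(1-\Delta)^mb$. By Schauder's estimates it is bounded in $C^{r-2m}(\overline{\Omega_\gamma})$. Hence $|\nabla^jU|\le C(\gamma-z)^{r-2m-j}$ for $j=K,K+1$. Its derivatives decay like $e^z$ as $z\to-\infty$. Put
$$\psi(\tau)=\int\xi(s)U(s,\gamma(s)-\tau)\,ds .$$
Then $\psi(0)=(b,\xi)$. Also $|\psi(\infty)|\le Ce^{-N}$, since $\int\xi$ is the mean value of $G'(\gamma)\xi$.

Given $\tau>0$, put $t=\min(\tau/4,t_0)$ and
$$Z(s,z)=\chi\big((z-\gamma(s))/t\big)\,\partial_z^KU(s,z-\tau),$$
where $\chi$ is smooth, equals $1$ on $(-\infty,2]$ and vanishes on $[3,\infty)$. Integration by parts gives
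$$\psi^{(2K)}(\tau)=\int\partial_z^KZ\,d\mu=(-1)^{K+1}\int W\Delta Z .$$
The function $\Delta Z$ is supported in the layer of (4.6), which has volume $t$. It is bounded by $C\tau^{r-2m-K-2}$ if $\tau\le4t_0$, and by $Ce^{-\tau}$ otherwise. Therefore
$$|\psi^{(2K)}(\tau)|\le\begin{cases}C\tau^{r-m-2K}e^{-cN\tau},&\tau\le4t_0,\\ Ce^{-cN-\tau},&\tau>4t_0.\end{cases}$$
Now (4.3) follows from the formula
$$\psi(0)=\psi(\infty)+\int_0^\infty\frac{\tau^{2K-1}}{(2K-1)!}\,\psi^{(2K)}(\tau)\,d\tau .$$

*Step 4: proof of (4.2).* Let $N_j=2^{-j}N$ for $0\le j\le l$, where $N_*\le N_l<2N_*$. Let $w^j$ satisfy (4.1) with $N_j$ in place of $N$, and take $w=w^0$. Lemma 4.1, with parameter $N_j$, bounds $|\nabla U_{w^j-w^{j+1}}|$ by $CN_j^{a+m-r}$ on the set in (4.2). It bounds $|\nabla U_{w^l}|$ by $C$. The sum is bounded because $r>m+a$. $\Box$

Let $|\cdot|$ be the norm of $H_2\times H_1$, and put
$$\Phi(x)=(\alpha^{-1/2}G(x),\,x).$$
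Denote by $P_x$ the orthogonal projection onto the closed subspace $\operatorname{Ran}\Phi'(x)$, and let $Q_x=I-P_x$. The range of $Q_x$ consists of the normal vectors
$$(\alpha^{1/2}w,\,-G'(x)^*w),\qquad w\in H_2. \tag{4.7}$$
The vector (4.7) has norm $[w]_x$.

**Lemma 4.3.** There are $c_0>0$ and a function $\eta(N)$, tending to $0$ as $N\to\infty$, such that for $\|x-\gamma\|\le c_0N^{-a}$ and $\xi\in H_1$
$$|Q_x\Phi'(\gamma)\xi|\le CN^a\|x-\gamma\|\,\|\xi\|,\qquad |Q_x(\Phi(x)-\Phi(\gamma))|\le CN^a\|x-\gamma\|^2, \tag{4.8}$$
$$|P_x(0,b)|\le C(N^{m-r}+\|x-\gamma\|_0), \tag{4.9}$$
$$\|\xi\|_0\le\eta(N)\,|\Phi'(x)\xi|. \tag{4.10}$$

**Proof.** By the Sobolev embedding, $\|x-\gamma\|_\infty\le N^{-2}$ in this ball. For $x,x'$ in the ball, (2.2) and Lemma 4.1 give
$$\|(G'(x')-G'(x))^*w\|\le CN^a[w]_\gamma\|x'-x\|_0 .$$
So $[w]_\gamma\le2[w]_x$ if $c_0$ is small. The scalar product of $\Phi'(x')\xi$ with (4.7) equals $(\xi,(G'(x')-G'(x))^*w)$. Hence
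$$|Q_x\Phi'(x')\xi|\le CN^a\|x'-x\|\,\|\xi\|.$$
Taking $x'=\gamma$ gives the first inequality in (4.8). Integrating along the segment from $\gamma$ to $x$ gives the second.

Now take $w$ from Lemma 4.2. Adding (4.7) to $(0,b)$ does not change its image under $P_x$, so
$$|P_x(0,b)|\le e^{-N}\|w\|_0+\|b-G'(\gamma)^*w\|+\|(G'(\gamma)-G'(x))^*w\| .$$
Thus (4.1) and (4.2) give (4.9).

Finally, $|(b,\xi)|\le|P_x(0,b)|\,|\Phi'(x)\xi|$. Apply (4.9) to the sines and cosines of frequency at most $R$, and bound the remaining part of $\xi$ in $L^2$ by $R^{-m}\|\xi\|$. This gives (4.10) with $\eta(N)=\inf_R(C_RN^{-a}+R^{-m})$. $\Box$

## 5. Proof of Theorem 2.3

The argument has two stages. Lemma 5.1 shows that $x(t)$ follows the Newton path into a small neighborhood of $\hat x$. In that neighborhood Lemma 5.2 gives the rate of convergence.

Let
$$S(x;y,\alpha)=x-[G'(x)^*G'(x)+\alpha I]^{-1}[G'(x)^*(G(x)-y)+\alpha(x-h)] .$$
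Then (1.3) reads $\dot x=S(x;y_\delta,\alpha(t))-x$. The normal equations give
$$\Phi'(x)(S(x;y,\alpha)-x)=-P_x(\Phi(x)-Y),\qquad Y=(\alpha^{-1/2}y,\,h). \tag{5.1}$$
On bounded time intervals, $S$ is bounded and Lipschitz on bounded subsets of $\{x\le(h+H)/2\}$. So the solution is unique and can be continued as long as the estimates below hold.

Put $N(t)=\frac12|\ln\alpha(t)|$ and $N_0=N(0)$. Then $0\le\dot N\le\beta/2$, and $N_0$ is as large as we wish if $\alpha_*$ is small. By (2.4) there is $\epsilon\in(0,1)$ such that
$$p-m-3>2a+\beta(a+\epsilon)/2. \tag{5.2}$$
Put $T=(a+\epsilon)\ln N_0$. For large $N_0$ one has $N_0\le N(t)\le2N_0$ on $[0,T]$.

**Lemma 5.1.** If $\alpha_*$ is small, the solution exists on $[0,T]\cap I_\delta$ and satisfies there $\|x(t)-\hat x\|\le Ce^{-t}$.

**Proof.** Let $\gamma(t)=\gamma_\theta$ with $\theta=e^{-t}$, and let $b=\gamma+\dot\gamma-h$. By Lemma 3.3, the results of Section 4 apply to $\gamma$ and $b$ with $r=p-3$, uniformly in $t$. The same lemma gives $\|\dot\gamma\|\le C$ and $\|\gamma(t)-\hat x\|\le Ce^{-t}$.

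By (3.4), $G'(\gamma)\dot\gamma=G(\hat x)-G(\gamma)$. Taking $y=y_\delta$ in the definition of $Y$, we get
$$\Phi(\gamma)-Y=-\Phi'(\gamma)\dot\gamma+D,\qquad D=\big(\alpha^{-1/2}(G(\hat x)-y_\delta),\,b\big).$$
Put $E=(E_1,E_2)=\Phi(x)-\Phi(\gamma)$, so that $E(0)=0$ and $\|x-\gamma\|\le|E|$. From (5.1),
$$\dot E=-P_xE-Q_x\Phi'(\gamma)\dot\gamma-P_xD-\frac{\dot\alpha}{2\alpha}(E_1,0).$$
The second term is a normal vector, so its scalar product with $E$ involves only $Q_xE$. Therefore
$$\frac12\frac d{dt}|E|^2\le\Big(\frac\beta2-1\Big)|E|^2+|Q_xE|^2+|Q_xE|\,|Q_x\Phi'(\gamma)\dot\gamma|+|E|\,|P_xD|. \tag{5.3}$$

Suppose that $|E|\le c_0N^{-a}$. By (4.8),
$$|Q_xE|\le CN^a|E|^2,\qquad |Q_x\Phi'(\gamma)\dot\gamma|\le CN^a|E| .$$
Write $P_xE=\Phi'(x)\xi$. Then $x-\gamma=\xi+(Q_xE)_2$, and (4.10) gives
$$\|x-\gamma\|_0\le\eta(N)|E|+CN^a|E|^2 .$$
Since $\delta\le\alpha$, the first component of $D$ has norm at most $e^{-N}$. Thus (4.9) gives
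$$|P_xD|\le C\big(N^{m-r}+\eta(N)|E|+N^a|E|^2\big).$$
Substituting in (5.3), we obtain
$$\frac12\frac d{dt}|E|^2\le\Big(\frac\beta2-1+C\eta(N)+CN^{2a}|E|\Big)|E|^2+CN^{m-r}|E|. \tag{5.4}$$

Let $c$ be small and $N_0$ large. As long as $|E|\le cN_0^{-2a}$, the bracket in (5.4) is at most $\beta/2$. Gronwall's inequality then gives
$$|E(t)|\le CTe^{\beta T/2}N_0^{m+3-p}.$$
By (5.2) the right side is $o(N_0^{-2a})$. So the level $cN_0^{-2a}$ is never reached, and the solution exists on $[0,T]\cap I_\delta$. Since $N_0^{-2a}\le e^{-T}$, the stated estimate follows. $\Box$

**Lemma 5.2.** Let $r$ and $\gamma$ be as in Section 4. For every sufficiently large fixed $\kappa$ there are $c_1,C>0$ such that the norm $\|\xi\|_*=\|\xi\|+\kappa\|\xi\|_0$ has the following property. If $N$ is large, $\|x-\gamma\|\le c_1N^{-a}$ and $\|y-G(\gamma)\|_0\le\alpha$, then
$$\|S(x;y,\alpha)-\gamma\|_*\le\tfrac12\|x-\gamma\|_*+CN^{m-r}.$$

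**Proof.** Write $\Phi(x)-Y=E+D$, where
$$E=\Phi(x)-\Phi(\gamma),\qquad D=(\alpha^{-1/2}(G(\gamma)-y),\,\gamma-h).$$
Let $P_xD=\Phi'(x)\xi$. The second component of (5.1) gives $S-\gamma=(Q_xE)_2-\xi$. By (4.9), $|P_xD|\le C_1(N^{m-r}+\|x-\gamma\|_0)$. Together with (4.8) and (4.10) this yields
$$\|S-\gamma\|_*\le C(1+\kappa)N^a\|x-\gamma\|^2+(1+\kappa\eta(N))\,C_1(N^{m-r}+\|x-\gamma\|_0).$$
Take $\kappa\ge4C_1$. Then take $N$ so large that $\kappa\eta(N)\le1$, and $c_1\le c_0$ so small that $C(1+\kappa)c_1\le1/2$. $\Box$

We can now finish the proof of the theorem. If $T\notin I_\delta$, Lemma 5.1 suffices. Otherwise put $d(t)=\|x(t)-\hat x\|_*$, so that
$$d(T)\le Ce^{-T}=CN_0^{-a-\epsilon}.$$
Apply Lemma 5.2 with $\gamma=\hat x$ and $r=p$. Since
$$x(t+\tau)-\hat x=(1-\tau)(x(t)-\hat x)+\tau(S-\hat x)+o(\tau),$$
the upper right derivative of $d$ is at most $-d/2+CN^{m-p}$ as long as $d\le c_1N^{-a}$.

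For $t'\le t$ one has $N(t)\le N(t')(1+\beta(t-t')/2)$. Integration therefore gives
$$d(t)\le d(T)e^{-(t-T)/2}+CN(t)^{m-p}. \tag{5.5}$$
The same bound on the growth of $N$ shows that (5.5) implies
$$N(t)^ad(t)\le C(N_0^{-\epsilon}+N_0^{a+m-p})<c_1$$
for large $N_0$. Hence the solution exists and satisfies (5.5) for all $t\ge T$ in $I_\delta$. With Lemma 5.1 this proves (2.5).

In the situation of (2.6) one has $e^{-t_\delta/2}\le\delta^{1/(4\beta)}$, so (2.6) follows from (2.5). $\Box$

**Remark 5.3.** Condition (2.4) is needed only for the passage to $t=\infty$ and for the rate. Suppose that (i)–(iii) hold with any $p>2$, and fix $t_1>0$. By Lemma 3.2, $\gamma$ and $\dot\gamma$ are bounded in every $C^r$ on $[0,t_1]$. So (5.4) holds there with $r>m+2a$. It follows that $x(t_1)\to\gamma(t_1)$ as $\alpha(0)\to0$, provided $\delta\le\alpha(t_1)$. Also $\gamma(t_1)\to\hat x$ uniformly as $t_1\to\infty$. Thus, suitably stopped, the method recovers every interface of class $C^p$, $p>2$, to any prescribed uniform accuracy once the noise is small enough.

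## 6. A Discrete Scheme

The Newton path can also be followed by ordinary regularized Gauss–Newton steps, if the data are moved along the segment (1.2). For an integer $\ell$ put
$$\theta_k=(1-k/\ell)_+,\qquad y^k=(1-\theta_k)y_\delta+\theta_kG(h),$$
and define
$$x_0\equiv h,\qquad x_k=S(x_{k-1};y^k,\delta),\qquad k=1,\dots,2\ell. \tag{6.1}$$
Each step requires the solution of one linear Tikhonov problem.

**Theorem 6.1.** Let $p>m+3+a$ and $h<H$, and let conditions (i) and (ii) of Theorem 2.3 hold. Put $\ell=\lceil|\ln\delta|^{a+1}\rceil$. There are $\delta_*>0$ and $C$, depending only on $n,m,p,M,h,H$, such that for $0<\delta\le\delta_*$ the iterates (6.1) are well defined and
$$\|x_{2\ell}-\hat x\|\le C|\ln\delta|^{-(p-m)}.$$

**Proof.** Let $N=\frac12|\ln\delta|$. Choose $\kappa$ so that Lemma 5.2 applies both to the interfaces $\gamma_\theta$ with $r=p-3$ and to $\hat x$ with $r=p$. Put $d_k=\|x_k-\gamma_{\theta_k}\|_*$, so that $d_0=0$.

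By (3.4), $\|y^k-G(\gamma_{\theta_k})\|_0\le\delta$. By Lemma 3.3, $\|\gamma_{\theta_k}-\gamma_{\theta_{k-1}}\|_*\le C/\ell$. Hence
$$d_k\le\tfrac12(d_{k-1}+C/\ell)+CN^{m+3-p},$$
provided $d_{k-1}+C/\ell\le c_1N^{-a}$. By induction,
$$d_k\le C(\ell^{-1}+N^{m+3-p})=o(N^{-a}),$$
so for small $\delta$ the proviso holds at every step.

For $k>\ell$ one has $\gamma_{\theta_k}=\gamma_{\theta_{k-1}}=\hat x$, and Lemma 5.2 gives $d_k\le\frac12d_{k-1}+CN^{m-p}$. Therefore
$$d_{2\ell}\le2^{-\ell}d_\ell+2CN^{m-p}\le C'N^{m-p}.\qquad\Box$$

The scheme does not use the value of $p$. It attains the optimal order of Remark 2.5 in $O(|\ln\delta|^{2m+n+3})$ steps.
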